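# An Asymptotically Sharp Root-n Threshold for Difference-in-Differences with Neighborhood-Average Negative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Fu and Wang (2026) study root-$n$ estimation of direct effects under unmeasured network confounding when each unit's own negative control outcome captures its latent trend. We determine how far this rate extends when the negative controls capture only neighborhood averages of the latent trends. We assume a linear bridge function, additive spillovers, relevant negative controls, boundedness and weak dependence. Let the adjacency matrix be nonsingular, the degrees be at most a fixed $d$, and the conditional treatment probabilities be at most $p<1$. One estimator attains the root-$n$ rate on every such network if $pd<1$. Otherwise it attains $n^{-\alpha}$ for every $\alpha<\log(1/p)/\log(d/p)$. For $d\ge3$ we construct networks on which no estimator improves on these rates with $d$ replaced by a number $\Lambda_d$, where $\Lambda_d/d\to1$. Root-$n$ estimation can fail already for $d=3$ and $p=1/2$. The upper bound rests on a new negative-moment inequality for random column submatrices of integer matrices.

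## 1 Introduction

Causal studies on networks must contend with confounders that are unobserved and shared among connected units. Double negative controls address such confounding through a bridge function, which converts a proxy of the confounder into the missing counterfactual mean (Miao et al., 2018; Cui et al., 2024). Egami and Tchetgen Tchetgen (2024) brought this approach to network data. Zhang, Fu and Wang (2026), henceforth ZFW, combine it with difference-in-differences and with the graph neural networks of Leung and Loupos (2022). Both network papers give root-$n$ limit theorems.

The bridge function of ZFW may use all covariates and the entire network, but only the unit's own negative control outcome $W_i$. Negative controls on networks, however, often describe a neighborhood. Those in the simulation of ZFW load on the neighbors' average confounder, and the one in their application is an average over neighbors. A natural improvement is therefore to let the bridge function combine the negative controls of many units.

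This raises two difficulties. First, passing from neighborhood averages to individual trends means inverting the adjacency matrix. Second, the inverse can have exponentially large entries even when all degrees are at most three. The determinant argument of Lück (1994) shows only that the fraction of nonzero singular values below $t$ is $O(1/\log(1/t))$, and for sparse integer operators this is nearly optimal (Grabowski, 2015). One might thus expect logarithmic rates.

Our contribution is to show that overlap turns the logarithm into a power, and to find that power up to an error that vanishes for large degrees. We work with a linear bridge function and additive spillovers, on networks of fixed maximum degree $d$, with conditional treatment probabilities at most $p$. Define
$$
\alpha(p,x)=\frac{\log(1/p)}{\log(x/p)},
$$
so that $\alpha(p,x)>1/2$ exactly when $px<1$. Under Assumptions 2.1, 2.2, 3.1 and 3.2 below we prove the following.

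1. On every such network, the direct effect can be estimated with error $O(n^{-\alpha}+\nu/n)$ whenever $0<\alpha\le1/2$ and $\alpha<\alpha(p,d)$. Here $\nu$ is the nullity of the adjacency matrix (Theorem 3).
2. For $d\ge3$ and every $\alpha>\alpha(p,\Lambda_d)$, there are networks of nullity at most $\nu$ on which every estimator has worst-case error of order at least $n^{-\alpha}+n^{-1/2}+\nu/n$. Here $\Lambda_d>2.14$ and $\Lambda_d/d\to1$ (Theorem 4).

Thus the root-$n$ rate extends to all nonsingular networks when $pd<1$, and fails to do so when $pd>1+o(1)$. The product $pd$ is the bound on the expected number of treated neighbors.

Two matrix results drive the proofs. Theorem 1 bounds the negative spectral moments of a random column submatrix of any integer matrix with independent columns and bounded rows. It complements Huang et al. (2026), who bound the least singular value of such submatrices from above for classes of sparse matrices. Proposition 1 constructs bounded-degree counterparts of the ill-conditioned binary matrices of Graham and Sloane (1984) and Alon and Vũ (1997), with an asymptotically optimal growth constant. The slow rates resemble those under limited overlap (Khan and Tamer, 2010), although the treatment probabilities in our examples stay away from zero and one.

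Section 2 introduces the model and a quantitative form of completeness. Section 3 gives the estimator and the lower bound, and Section 4 concludes. Proofs and lemmas are in Appendices A and B.

## 2 Setup and Identification

### 2.1 Setup

Units $1,\dots,n$ are linked by a fixed undirected network with adjacency matrix $\mathbf A$ and degrees $d_i$. Treatment $D_i\in\{0,1\}$ occurs between periods 0 and 1 and does not affect $Y_{i0}$. We observe $\mathbf D$, the changes $\Delta Y_i=Y_{i1}(D_i,\mathbf D_{-i})-Y_{i0}$, negative control outcomes $W_i\in\mathbb R^r$ and negative control exposures $Z_i\in\mathbb R^r$. The last two may contain a constant and fixed transformations of the raw measurements. The confounder $\mathbf U$ is unobserved.

We use the exposure mapping $G_i=\mathbf 1\{\sum_jA_{ij}D_j>0\}$ from the simulation of ZFW. Fix $g\in\{0,1\}$ and put
$$
a_i=\mathbf 1\{G_i=g,\ D_i=1\},\qquad \tau_i=Y_{i1}(1,\mathbf D_{-i})-Y_{i1}(0,\mathbf D_{-i}).
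$$
The average direct effect on the treated is
$$
\tau=\frac{\sum_iE[a_i\tau_i]}{\sum_iE[a_i]}.
$$
It equals the estimand $\tau_{ADT}(g)$ of ZFW when $E[a_i]$ does not depend on $i$, as under their Assumption 3.4(c).

A known matrix $\mathbf B\in\{0,1\}^{n\times n}$ records which units each negative control covers. Its row and column sums are at most $d\ge1$, its $j$th row sum is $b_j$, and its nullity is $\nu$. Unit-level negative controls correspond to $\mathbf B=\mathbf I$, and neighborhood averages to $\mathbf B=\mathbf A$ or $\mathbf B=\mathbf A+\mathbf I$.

**Assumption 2.1 (Latent parallel trends and neighborhood bridge function).** There are functions $m_i=m_i(\mathbf U)$ and an unknown $\theta=(\gamma,\beta)\in\mathbb R^r\times\mathbb R$ such that
$$
Y_{i1}(0,\mathbf D_{-i})-Y_{i0}=m_i+\beta G_i+\varepsilon_i,\qquad b_j\,\gamma^\top W_j=(\mathbf Bm)_j+\vartheta_j .
$$
Given $(\mathbf U,\mathbf D,\mathbf Z)$, the vector $(\varepsilon,\vartheta)$ has mean zero and covariance matrix at most $M\mathbf I$.

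The mean-zero condition expresses latent parallel trends and the negative control restrictions. The second equation says that $\gamma^\top W_j$ is a bridge function for the average latent trend of the units covered by $j$. With $\mathbf B=\mathbf I$, this is a linear version of Assumption 2.4 of ZFW. No model is imposed on the functions $m_i$ or on the effects $\tau_i$.

**Assumption 2.2 (Overlap).** For some $p\in(0,1)$ and all $i$, $P(D_i=1\mid\mathbf D_{-i},\mathbf U)\le p$ almost surely. Moreover, $\sum_iE[a_i]\ge n/M$.

Treatments may be dependent given $\mathbf U$, so peer effects in selection are allowed.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf H=\mathbf B^\top\mathbf B$. For a set $T$, the matrix $\mathbf B_T$ consists of the columns in $T$, and $\mathbf H_T=\mathbf B_T^\top\mathbf B_T$. Empty matrices have trace zero and determinant one.

### 2.2 Identification challenge

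Nonsingularity of $\mathbf B$ plays the role of a completeness condition. When it holds,
$$
h_i(\mathbf W)=\beta g+\sum_j(\mathbf B^{-1})_{ij}\,b_j\,\gamma^\top W_j \tag{1}
$$
solves the bridge equation of ZFW, with $\mathbf W$ in place of $W_i$. This solution can be extremely unstable.

**Example 1.** Let $\mathbf F$ be the $N\times N$ matrix with $(\mathbf Fx)_k=x_k+x_{k+1}+x_{k+3}$, where terms with index above $N$ are dropped. Its determinant is one, and its row and column sums are at most three. Let $\lambda>1.465$ solve $\lambda^3=\lambda^2+1$, and put $z_k=(-\lambda)^{1-k}$. All but the last three entries of $\mathbf Fz$ vanish, so $\|\mathbf Fz\|^2=O(\lambda^{-2N})$. On the bipartite network with biadjacency matrix $\mathbf F$, adding $z$ to the latent trends barely changes any neighborhood average.

### 2.3 Quantitative completeness from overlap

Untreated units reveal their own latent trends up to noise. A nearly null vector is therefore harmful only if it is essentially supported on treated units. Our first theorem limits how often this happens.

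**Theorem 1.** *Let $\mathbf B$ be any integer matrix with $n$ linearly independent columns, whose rows have squared norm at most $d$. Let $T$ contain each column index independently with probability $p$. If $0<\kappa\le1$, $\delta>0$ and $p(d+\delta)^\kappa\le1$, then*
$$
E\operatorname{tr}\big[(\mathbf I+\delta\,\mathbf H_T^{-1})^{\kappa}\big]\le n .
$$

Appendix A.1 contains the proof. In particular, the expected number of eigenvalues of $\mathbf H_T$ below $t$ is at most $n(t/\delta)^\kappa$. Some positive $\kappa$ is available for every $p<1$, so deleting any fixed fraction of the columns at random replaces Lück's logarithm by a power.

Now return to the matrix $\mathbf B$ of Section 2.1, let $T=\{i:D_i=1\}$, and define
$$
\omega(\epsilon)=\max\Big\{\tfrac1n\|x\|_1:\ x\in\mathbb R^T,\ \|x\|_\infty\le1,\ \|\mathbf B_Tx\|\le\epsilon\sqrt n\Big\}.
$$
This is the largest average change in the trends of treated units that moves the covered sums by at most $\epsilon$ in root mean square.

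**Theorem 2.** *Under Assumption 2.2, let $0<\alpha\le1/2$ and $\alpha<\alpha(p,d)$. There is a constant $C$, depending only on $(p,d,\alpha)$, such that for all $\epsilon>0$,*
$$
E\,\omega(\epsilon)\le C\big(\epsilon^{2\alpha}+\nu/n\big).
$$

This is proved in Appendix A.2. For nonsingular $\mathbf B$ the bound is linear in $\epsilon$ when $pd<1$, and of Hölder type for every $p<1$.

## 3 Estimation and Lower Bounds

### 3.1 A difference-in-differences estimator with network weights

The estimator has two steps. The first estimates $\theta$ from the negative controls that cover no treated unit. Put
$$
I_j=\mathbf 1\{(\mathbf B\mathbf D)_j=0\},\qquad R_j=\begin{pmatrix}b_jW_j\\(\mathbf BG)_j\end{pmatrix},\qquad V_j=\begin{pmatrix}b_jZ_j\\(\mathbf BG)_j\end{pmatrix},
$$
and use the negative control exposures as instruments:
$$
\hat{\mathbf Q}=\frac1n\sum_jI_jV_jR_j^\top,\qquad \hat\theta=\hat{\mathbf Q}^{-1}\frac1n\sum_jI_jV_j(\mathbf B\,\Delta Y)_j .
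$$

The second step removes the contribution of the untreated units and chooses weights by a convex program:
$$
\hat e_j=\hat\theta^\top R_j-\sum_{i\notin T}B_{ji}\Delta Y_i,\qquad \hat v\in\operatorname*{argmin}_{v\in\mathbb R^n}\big\{\|v\|+\|a_T-\mathbf B_T^\top v\|_1\big\}.
$$
The minimizer is selected as a function of $\mathbf D$. The objective trades standard deviation against worst-case bias, following Donoho (1994) and Armstrong and Kolesár (2018). The estimator is
$$
\hat\tau=\frac{\sum_ia_i\Delta Y_i-\hat v^\top\hat e}{\sum_ia_i},
$$
truncated to $[-2M,2M]$ and set to zero when undefined. It does not use $p$.

**Assumption 3.1 (Boundedness and weak dependence).** All potential outcomes, $m_i$, $W_i$, $Z_i$ and $\theta$ have norm at most $M$. The variances of $\sum_ia_i$ and $\sum_ia_i\tau_i$ are at most $Mn$.

**Assumption 3.2 (Negative control relevance).** The least singular value of $\hat{\mathbf Q}$ is at least $1/M$ with probability at least $1-Mn^{-1/2}$.

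Assumption 3.2 is the rank condition for the first step. It ensures that $\theta$ is estimable at the root-$n$ rate, so the slow rates below are not caused by weak instruments.

**Theorem 3.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, let $0<\alpha\le1/2$ and $\alpha<\alpha(p,d)$. Then*
$$
E|\hat\tau-\tau|\le C\big(n^{-\alpha}+\nu/n\big),
$$
*where $C$ depends only on $(p,d,\alpha,r,M)$.*

The proof is in Appendix A.3. For $\mathbf B=\mathbf I$ we may take $d=1$, and the rate is root-$n$ for every $p<1$, in agreement with ZFW.

### 3.2 Lower bounds

The lower bound uses matrices that behave like Example 1, with the fastest possible decay.

**Definition 1.** A number $\Lambda>1$ is *attainable at degree $d$* if there are a constant $C_0$ and an infinite set of integers $N$, with bounded gaps, for each of which the following exist:

- a nonsingular $\mathbf F\in\{0,1\}^{N\times N}$ whose row and column sums are at most $d$, and whose first column sum is less than $d$;
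- a vector $z$ with $z_1=1$, $\|z\|_1\le C_0$ and $\|\mathbf Fz\|^2\le C_0\Lambda^{-N}$.

**Proposition 1.** *For $d\ge3$ there are numbers $\Lambda_d\in(2.14,d]$, attainable at degree $d$, such that $\Lambda_d/d\to1$ as $d\to\infty$.*

The construction is in Appendix A.4. It also shows that Theorem 1 is asymptotically sharp. All columns of $\mathbf F$ are retained with probability $p^N$, so the expectation in Theorem 1 grows exponentially in $N$ if $p\Lambda_d^\kappa>1$.

Let $\mathcal R(\mathbf A)=\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|$. The infimum is over all estimators. The supremum is over all laws satisfying Assumptions 2.1, 2.2, 3.1 and 3.2 with $\mathbf B=\mathbf A$ and $r=1$.

**Theorem 4.** *Let $d\ge3$, $p\in(0,1)$, $g\in\{0,1\}$ and $\alpha>\alpha(p,\Lambda_d)$. There are positive constants $c,M_0,n_0$, depending only on $(p,d,\alpha)$, with the following property. For all $M\ge M_0$, $n\ge n_0$ and $\nu\in\{0,\dots,n\}$, some network on $n$ units, with maximum degree at most $d$ and nullity at most $\nu$, satisfies*
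$$
\mathcal R(\mathbf A)\ge c\big(n^{-\alpha}+n^{-1/2}+\nu/n\big).
$$
*This remains true if $\theta$ is known, the negative controls are binary, and the treatments are marginally i.i.d.*

Appendix A.5 gives the proof. Theorems 3 and 4 together yield the threshold.

**Corollary 1.** *Fix $d\ge3$, $p\in(0,1)$ and $\epsilon>0$, and let $M$ be sufficiently large. Let $\mathcal R_n$ be the maximum of $\mathcal R(\mathbf A)$ over nonsingular networks on $n$ units with maximum degree at most $d$. For large $n$:*

*(a) if $p<1/d$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$;*

*(b) if $p>1/\Lambda_d$, then $\alpha(p,\Lambda_d)<1/2$ and*
$$
c\,n^{-\alpha(p,\Lambda_d)-\epsilon}\le\mathcal R_n\le C\,n^{-\alpha(p,d)+\epsilon}.
$$

As $d\to\infty$, the ratio of the two thresholds tends to one. So does $\alpha(p,\Lambda_d)/\alpha(p,d)$, uniformly in $p$. For $d=3$ and $p=1/2$, the worst-case rate lies between $n^{-0.48}$ and $n^{-0.38}$.

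**Remark 1 (Relation to the assumptions of ZFW).** The laws that give the term $n^{-\alpha}$ satisfy Assumptions 2.1–2.3, 2.5, 3.2, 3.3, 3.4(a)–(b) and 3.5 of ZFW. Their Assumption 2.4 holds with the bridge function (1) in place of a function of $W_i$. The lower bound also holds for their estimand $\tau_{ADT}(g)$; see the end of Appendix A.5. It does not contradict their theorem. It shows that these conditions no longer permit root-$n$ estimation once the bridge function may use other units' negative controls, whatever learner is employed.

## 4 Conclusion

With a linear bridge function, additive spillovers and our regularity conditions, negative controls that measure only neighborhood averages give a polynomial rate on every nonsingular network of bounded degree. The root-$n$ rate holds uniformly when $pd<1$, and the constant one cannot be improved for large $d$.

The lower bound concerns the worst network, and particular networks may allow faster rates. For fixed $d$, a gap remains between $d$ and $\Lambda_d$. We have not derived a limit distribution for $\hat\tau$.

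## SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Theorem 1

We add $\delta\mathbf I$ to $\mathbf H$ gradually and lower the inclusion probabilities as we go, so that a spectral potential never increases. Tracking a potential under rank-one updates is in the spirit of Batson et al. (2012).

For $w\in[0,\delta]^n$, put $\mathbf H(w)=\mathbf H+\operatorname{diag}(w)$ and $f(w)=\log\det\mathbf H(w)$. Then $\partial_if=(\mathbf H(w)^{-1})_{ii}>0$. With $\mathbf H(w)_T$ the principal submatrix on $T$, define
$$
\mathbf L=\mathbf H_T^{-1/2}\,\mathbf H(w)_T\,\mathbf H_T^{-1/2},\qquad \Phi(T,w)=\operatorname{tr}\mathbf L^\kappa .
$$
The eigenvalues of $\mathbf L$ are those of the form $x^\top\mathbf H(w)x$ relative to $x^\top\mathbf Hx$, on vectors supported on $T$.

Fix $i\in T$ and let $u=\mathbf H_T^{-1/2}e_i$, where $e_i$ is the $i$th coordinate vector. Then $\partial\mathbf L/\partial w_i=uu^\top$, so $\partial_{w_i}\Phi=\kappa\,u^\top\mathbf L^{\kappa-1}u$. By the Schur complement formula,
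$$
u^\top\mathbf L^{-1}u=\big((\mathbf H(w)_T)^{-1}\big)_{ii}\le\big(\mathbf H(w)^{-1}\big)_{ii}=\partial_if .
$$
A vector $y$ is orthogonal to $u$ exactly when $x=\mathbf H_T^{-1/2}y$ has $x_i=0$. Hence the compression $\mathbf L_0$ of $\mathbf L$ to $u^\perp$ satisfies $\operatorname{tr}\mathbf L_0^\kappa=\Phi(T\setminus\{i\},w)$. Lemma B.1 now gives
$$
0\le\partial_{w_i}\Phi(T,w)\le\kappa\,\partial_if(w)\,\big[\Phi(T,w)-\Phi(T\setminus\{i\},w)\big]. \tag{A.1}
$$
For $i\notin T$, $\Phi(T,w)$ does not depend on $w_i$.

Let $\Psi(\mathbf p,w)=E\,\Phi(T,w)$, where each $i$ is included independently with probability $p_i$. This is affine in each $p_i$, and
$$
p_i\,\partial_{p_i}\Psi=E\big[\mathbf 1\{i\in T\}\{\Phi(T,w)-\Phi(T\setminus\{i\},w)\}\big].
$$
By (A.1), $\Psi$ is nondecreasing in each $p_i$, and
$$
\partial_{w_i}\Psi\le\kappa\,\partial_if\cdot p_i\,\partial_{p_i}\Psi . \tag{A.2}
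$$

Lemmas B.2 and B.3 provide a coordinatewise nondecreasing, piecewise linear path $w(t)$ from $0$ to $\delta\mathbf 1$ with $\int\partial_if\,dw_i\le\log(d+\delta)$ for every $i$. Along it, set
$$
p_i(t)=\exp\Big(-\kappa\int_0^t\partial_if(w(s))\,\dot w_i(s)\,ds\Big).
$$
By (A.2), for all but finitely many $t$,
$$
\frac{d}{dt}\Psi(\mathbf p(t),w(t))=\sum_i\dot w_i\big(\partial_{w_i}\Psi-\kappa\,\partial_if\cdot p_i\,\partial_{p_i}\Psi\big)\le0 .
$$
The initial value is $\Psi(\mathbf 1,0)=n$. At the end of the path, $p_i\ge(d+\delta)^{-\kappa}\ge p$ for every $i$. Monotonicity in $\mathbf p$ gives $\Psi(p\mathbf 1,\delta\mathbf 1)\le n$, which is the claim. ∎

### A.2 Proof of Theorem 2

Assumption 2.2 implies $P(D_i=1\mid D_1,\dots,D_{i-1})\le p$. Generating the treatments sequentially from independent uniform variables places the treated set inside an i.i.d. Bernoulli($p$) set. Since $\omega$ increases with $T$, we may assume that $T$ is such a set.

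Put $\kappa=\alpha/(1-\alpha)\le1$. The condition $\alpha<\alpha(p,d)$ is equivalent to $pd^\kappa<1$. Choose $p_1\in(p,d^{-\kappa})$, and let $\delta=p_1^{-1/\kappa}-d>0$ and $\rho=p/p_1$. Draw a Bernoulli($p_1$) set $T'$, and obtain $T$ by keeping each element independently with probability $\rho$. Given $T'$, the variables
$$
\xi_i=\frac{\mathbf 1\{i\in T\}-\rho}{1-\rho},\qquad i\in T',
$$
are independent, centered and bounded by $1/(1-\rho)$. They equal one on $T$.

For $L>0$ define
$$
\mathbf K=\frac{\mathbf H_{T'}}{n\epsilon^2}+\frac{\mathbf I}{L},\qquad \Gamma=\sup_{x^\top\mathbf Kx\le1}\Big|\sum_{i\in T'}\xi_i|x_i|\Big| .
$$
We use the following consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If the $\xi_i$ are independent, centered and bounded by $b$, the $\sigma_i$ are independent uniform signs, and $\mathcal X$ is bounded, then
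$$
E\sup_{x\in\mathcal X}\Big|\sum_i\xi_i|x_i|\Big|^2\le16\,b^2\,E\sup_{x\in\mathcal X}\Big|\sum_i\sigma_ix_i\Big|^2 .
$$
On our ellipsoid the last supremum equals $\sigma^\top\mathbf K^{-1}\sigma$. Therefore
$$
E[\Gamma^2\mid T']\le16(1-\rho)^{-2}\operatorname{tr}\mathbf K^{-1}. \tag{A.3}
$$

Let $x$ attain $\omega(\epsilon)$, extend it by zero to $T'$, and put $\Omega=\|x\|_1$. Then $\sum_i\xi_i|x_i|=\Omega$. Since $\|x\|^2\le\Omega$, we also have $x^\top\mathbf Kx\le1+\Omega/L$. Thus $\Omega^2\le\Gamma^2(1+\Omega/L)$. Considering the cases $\Omega\le L$ and $\Omega>L$ gives
$$
\Omega\le L+2\Gamma^2/L. \tag{A.4}
$$

It remains to bound the trace. Choose $n-\nu$ independent columns of $\mathbf B$, and append a row $e_i^\top$ for each of the other $\nu$ indices. The resulting matrix satisfies the hypotheses of Theorem 1. Let $\tilde{\mathbf H}$ and $\tilde{\mathbf K}$ be the corresponding matrices. Then $\mathbf K^{-1}-\tilde{\mathbf K}^{-1}$ is positive semidefinite, with rank at most $\nu$ and norm at most $L$. Using $(y+1/L)^{-1}\le L^{1-\kappa}y^{-\kappa}$ and Theorem 1 with probability $p_1$,
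$$
E\operatorname{tr}\mathbf K^{-1}\le\nu L+L^{1-\kappa}(n\epsilon^2)^\kappa\,E\operatorname{tr}\tilde{\mathbf H}_{T'}^{-\kappa}\le\nu L+L^{1-\kappa}(n\epsilon^2)^\kappa\delta^{-\kappa}n .
$$
With (A.3) and (A.4), this gives $E\Omega\le L+C\nu+Cn(n\epsilon^2/L)^\kappa$. Take $L=n\epsilon^{2\alpha}$ and use $\kappa(1-\alpha)=\alpha$. ∎

### A.3 Proof of Theorem 3

Write $\|y\|_1=\max_{\|x\|_\infty\le1}x^\top y$ and apply the minimax theorem. The value of the program defining $\hat v$ is
$$
\|\hat v\|+\|a_T-\mathbf B_T^\top\hat v\|_1=\max\{a_T^\top x:\|x\|_\infty\le1,\ \|\mathbf B_Tx\|\le1\}\le n\,\omega(n^{-1/2}). \tag{A.5}
$$

Let $\mathcal E$ be the event that $\hat{\mathbf Q}$ has least singular value at least $1/M$ and $\sum_ia_i\ge n/(2M)$. By Assumptions 2.2, 3.1 and 3.2 and Chebyshev's inequality, $P(\mathcal E^c)\le Cn^{-1/2}$. Off $\mathcal E$ the error is at most $4M$.

Put $\mu=m+\beta G$. Assumption 2.1 gives $\Delta Y_i=D_i\tau_i+\mu_i+\varepsilon_i$ and $\theta^\top R_j=(\mathbf B\mu)_j+\vartheta_j$. When $I_j=1$, it follows that $(\mathbf B\,\Delta Y)_j=\theta^\top R_j+(\mathbf B\varepsilon-\vartheta)_j$. So on $\mathcal E$,
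$$
\|\hat\theta-\theta\|\le M\|\chi\|,\qquad \chi=\frac1n\sum_jI_jV_j(\mathbf B\varepsilon-\vartheta)_j .
$$
Let $\mathcal F$ be generated by $(\mathbf U,\mathbf D,\mathbf Z)$. The vectors $I_jV_j$ are bounded and $\mathcal F$-measurable, and $\mathbf B$ has operator norm at most $d$. Hence $E[\|\chi\|^2\mid\mathcal F]\le C/n$.

On $\mathcal E$, substitution gives
$$
\begin{aligned}
\sum_ia_i\Delta Y_i-\hat v^\top\hat e-\tau\sum_ia_i
={}&\sum_ia_i(\tau_i-\tau)+a^\top\varepsilon+(a_T-\mathbf B_T^\top\hat v)^\top\mu_T\\
&-\hat v^\top(\vartheta-\mathbf B_{T^c}\varepsilon_{T^c})-(\hat\theta-\theta)^\top\sum_j\hat v_jR_j .
\end{aligned}
$$
The first two terms have mean zero and variance $O(n)$. The third is at most $2M\|a_T-\mathbf B_T^\top\hat v\|_1$ in absolute value. Since $\hat v$ is $\mathcal F$-measurable, the fourth has conditional second moment at most $C\|\hat v\|^2$. The fifth is at most $C\|\chi\|\sqrt n\,\|\hat v\|$ on $\mathcal E$, and this bound has conditional mean at most $C\|\hat v\|$.

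Divide by $\sum_ia_i\ge n/(2M)$ and use (A.5). Truncation cannot increase the error, because $|\tau|\le2M$. We obtain
$$
E|\hat\tau-\tau|\le C\big(n^{-1/2}+E\,\omega(n^{-1/2})\big),
$$
and Theorem 2 completes the proof. ∎

### A.4 Proof of Proposition 1

By Example 1, $\lambda^2>2.14$ is attainable at every degree $d\ge3$. Any number between one and an attainable number is attainable. It therefore suffices to attain $(1-o(1))d$ for large $d$.

Notation in this proof is local, and $q$ is a large prime. The plan is to find a sparse matrix with nearly maximal determinant, and then use it to divide a single unknown by that determinant.

*Step 1: a large determinant with few invariant factors.* Let $\mathbf P_0$ be the point–hyperplane incidence matrix of four-dimensional projective space over $\mathbb F_q$. It has order $v=q^4+q^3+q^2+q+1$, and all row and column sums equal $k=q^3+q^2+q+1$. Moreover,
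$$
\mathbf P_0\mathbf P_0^\top=q^3\mathbf I+(q^2+q+1)\mathbf 1\mathbf 1^\top .
$$
Hence $|\det\mathbf P_0|\ge q^{3v/2}$, and $\mathbf P_0-(k/v)\mathbf 1\mathbf 1^\top$ has operator norm $q^{3/2}$. Put $c=\lceil q^{11/4}\rceil$. For large $q$, every $c\times c$ submatrix of $\mathbf P_0$ contains at least $kc^2/v-q^{3/2}c\ge q^{9/2}/2$ ones.

Form $\mathbf P$ by changing each one to zero independently with probability $\rho=q^{-1/4}\le1/2$. By independence of the entries, $E\det\mathbf P=(1-\rho)^v\det\mathbf P_0$. Call $\mathbf P$ *bad* if its rank modulo some prime not exceeding $v^v$ is at most $v-c$.

If $\mathbf P$ is bad, take a largest submatrix that is nonsingular modulo that prime. Its Schur complement vanishes modulo the prime. So the complementary block, which has order at least $c$, is determined by the entries outside that block. For a fixed prime and a fixed position of the submatrix, this event has probability at most $(1-\rho)^{q^{9/2}/2}$. A union bound and $|\det\mathbf P|\le v^v$ give
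$$
E\big[|\det\mathbf P|\,\mathbf 1\{\text{bad}\}\big]\le v^{2v}4^v\exp(-q^{17/4}/2)\le1
$$
for large $q$, since $v\log v=O(q^4\log q)$. We can therefore fix a $\mathbf P$ that is not bad and has
$$
\mathcal D:=|\det\mathbf P|\ge(1-\rho)^vq^{3v/2}-1 .
$$
In particular, $\mathcal D^{2/v}\ge(1-o(1))q^3$.

A prime dividing the smallest nonunit invariant factor of $\mathbf P$ divides all the nonunit factors, and is at most $v^v$. Since $\mathbf P$ is not bad, there are fewer than $c$ such factors. The Smith normal form gives unimodular integer matrices $\mathbf U,\mathbf V$ with
$$
\mathbf P=\mathbf U\operatorname{diag}(t_1,\dots,t_c,1,\dots,1)\mathbf V,\qquad t_1\cdots t_c=\mathcal D .
$$

*Step 2: a system that divides by $\mathcal D$.* Let $\mathbf X_0$ be the first $c$ columns of $\mathbf U$ and $\mathbf Y_0$ the first $c$ rows of $\mathbf V$. Then $\mathbf Y_0\mathbf P^{-1}\mathbf X_0=\operatorname{diag}(1/t_i)$. With braces denoting entrywise fractional parts, put
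$$
\mathbf X=\mathbf P\{\mathbf P^{-1}\mathbf X_0\},\qquad \mathbf Y=\{\mathbf Y_0\mathbf P^{-1}\}\mathbf P .
$$
These are integer matrices with entries in $[0,k]$. Both $\mathbf P^{-1}(\mathbf X-\mathbf X_0)$ and $(\mathbf Y-\mathbf Y_0)\mathbf P^{-1}$ are integer matrices. Hence
$$
\mathbf Y\mathbf P^{-1}\mathbf X=\operatorname{diag}(1/t_i)+\mathbf K
$$
for an integer matrix $\mathbf K$. The left side has entries in $[0,kv]$, so $|K_{ij}|\le kv$.

Take unknowns $x\in\mathbb R^v$ and $s_0,\dots,s_c$. Write $s^-=(s_0,\dots,s_{c-1})$ and $s^+=(s_1,\dots,s_c)$, and consider
$$
\mathbf Px-\mathbf Xs^-=0,\qquad \mathbf Yx-\mathbf Ks^--s^+=0. \tag{A.6}
$$
Eliminating $x$ gives $s_i=s_{i-1}/t_i$. Thus (A.6) has one more unknown than equations, it has a unique solution for each value of $s_0$, and that solution has $s_c=s_0/\mathcal D$.

*Step 3: coefficients zero and one.* A *gate* adds an unknown $y$ and an equation $y+\sum_{i\in I}y_i=0$, where the $y_i$ are distinct existing unknowns. Gates preserve the three properties just listed. One gate negates an unknown. Three gates double it: form two negated copies, then negate their sum. Let $\ell=O(\log q)$ satisfy $2^\ell>kv+1$.

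First we treat the terms in $s$. For each $0\le i\le c$ and $0\le h<\ell$, produce $2^hs_i$ by repeated doubling. Attach to it a chain of $2\lceil(v+c)/k\rceil$ negations. This supplies $\lceil(v+c)/k\rceil=O(q)$ copies of each of $\pm2^hs_i$. In each equation of (A.6), expand the coefficient of $s_i$ in binary and replace that term by a sum of such copies. The copies can be allocated so that none is used more than $k$ times. This takes $O(c\ell q)$ gates.

Next we treat $\mathbf Yx$. Write $(\mathbf Yx)_j=\sum_{h<\ell}2^h\sum_{i\in I_{jh}}x_i$. Split each nonempty $I_{jh}$ into at most $\lceil v/k\rceil\le k$ groups of size at most $k$. One gate per group and one further gate produce $\sum_{i\in I_{jh}}x_i$, and $3h$ gates multiply it by $2^h$. Substitute the results into (A.6). This takes $O(c\ell(q+\ell))$ gates and uses each $x_i$ at most $c\ell$ more times.

All coefficients are now zero or one. The number of equations is $N_0=v+O(q^{15/4}\log q)$. Every row and column sum is at most $k+O(c\ell)=(1+o(1))q^3$. Each of $s_0$ and $s_c$ occurs in at most three equations.

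*Step 4: iteration.* Take $L$ copies of this system, identify $s_c$ in each copy with $s_0$ in the next, and add the equation that the last $s_c$ is zero. The coefficient matrix $\mathbf F$ is square, of order $N=LN_0+1$. It is nonsingular, because the last equation forces the first $s_0$, and hence every unknown, to vanish.

List the first $s_0$ as the first unknown. Let $z$ solve all equations but the last, with $z_1=1$. Then $\|\mathbf Fz\|=\mathcal D^{-L}$. The solution shrinks by the factor $\mathcal D$ from one copy to the next, so $\|z\|_1$ is bounded uniformly in $L$. Hence $\mathcal D^{2/N_0}$ is attainable at a degree $(1+o(1))q^3$, and
$$
\mathcal D^{2/N_0}\ge\big((1-o(1))q^3\big)^{1-O(q^{-1/4}\log q)}=(1-o(1))q^3 .
$$
Given $d$, use the largest prime $q$ for which this degree bound is at most $d$. Ratios of consecutive primes tend to one, so $q^3=(1-o(1))d$. ∎

### A.5 Proof of Theorem 4

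It suffices to obtain each of the three terms on some admissible network. Write $\Lambda=\Lambda_d$, and choose $p_0\in(0,p)$ such that $\alpha_0:=\alpha(p_0,\Lambda)<\alpha$. Choose $\eta\in(0,1/2]$ such that
$$
(1+\eta)\frac{p_0}{1-p_0}\le\frac{p}{1-p}.
$$
Let $\pi(k)$ be the probability that a unit of degree $k$ has exposure $g$ under i.i.d. Bernoulli($p_0$) treatments. Thus $\pi(k)=(1-p_0)^k$ if $g=0$, and $\pi(k)=1-(1-p_0)^k$ if $g=1$.

*Step 1: the network.* Take $(\mathbf F,z)$ from Definition 1. A *block* is the bipartite graph with biadjacency matrix $\mathbf F$; its adjacency matrix is nonsingular. Let $S$ be its set of column vertices, and put $\psi=\sum_{i\in S}z_i\pi(d_i)$.

We need $\psi$ to stay away from zero. Consider appending an unknown $y$ and the equation $y+x_1=0$, and extending $z$ by $-1$. This preserves nonsingularity, the degree bound and $\|\mathbf Fz\|$. It changes $\psi$ by
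$$
\pi(d_1+1)-\pi(d_1)-\pi(1)\le-p_0^2(1-p_0).
$$
One of the two versions therefore has $|\psi|\ge p_0^2(1-p_0)/2$. Using that version and rescaling $z$, we obtain
$$
|S|\in\{N,N+1\},\qquad\|z\|_1\le\tfrac14,\qquad|\psi|\ge c_1,\qquad\|\mathbf Fz\|^2\le C_1\Lambda^{-N},
$$
with positive constants $c_1,C_1$ that do not depend on $N$.

The network consists of $J$ disjoint blocks, with column sets $S_1,\dots,S_J$, occupying at most $n/2$ units. The other units form disjoint edges and at most one triangle, all of which are nonsingular. We will take $N=O(\log n)$.

*Step 2: two laws.* For $h\in\{0,1\}$ define $P_h$ as follows.

- The $D_i$ are i.i.d. Bernoulli($p_0$).
- Given $\mathbf D$, the signs $\sigma_1,\dots,\sigma_J\in\{\pm1\}$ are independent, with means $h\eta\prod_{i\in S_l}D_i$.
- Independently of these, the $u_i$ are i.i.d. uniform on $\{\pm1/4\}$. Set $\mathbf U=(u,\sigma)$.
- Put $m_i=u_i+\sigma_lz_i$ for $i\in S_l$, and $m_i=u_i$ for all other units.
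- Given $(\mathbf U,\mathbf D)$, draw independent variables $\zeta_i,W_i,Z_i\in\{\pm1\}$. The mean of $\zeta_i$ is $m_i$, and $W_i$ and $Z_i$ both have mean $(\mathbf Am)_i/d_i$.
- Set $Y_{i0}=0$, $Y_{i1}(1,\cdot)=0$ and $Y_{i1}(0,\cdot)=\zeta_i$.

The means of $\zeta_i,W_i,Z_i$ lie in $[-1/2,1/2]$. Distinct components of the network are independent.

*Step 3: the assumptions hold for large $M$ and $n$.* Assumption 2.1 holds with $\gamma=1$ and $\beta=0$.

Given $(\mathbf D_{-i},\mathbf U)$, the odds of $D_i=1$ equal $p_0/(1-p_0)$ times a factor in $[1-\eta,1+\eta]$. Also $E[a_i]=p_0\pi(d_i)$ is bounded below. This gives Assumption 2.2.

The variance of $\sum_ia_i$ is $O(n)$, because treatments are i.i.d. and degrees are bounded. Given $(\mathbf D,\sigma)$, the sum $\sum_ia_i\tau_i=-\sum_ia_i\zeta_i$ has variance at most $n$. Its conditional mean is a sum of $J$ independent terms, each bounded by $\|z\|_1$. This gives Assumption 3.1.

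For Assumption 3.2, conditional independence of $W_j$ and $Z_j$ gives, for $t\in\mathbb R^2$,
$$
t^\top E[\hat{\mathbf Q}]\,t=\frac1n\sum_jE\Big[I_j\big(t_1(\mathbf Am)_j+t_2(\mathbf AG)_j\big)^2\Big].
$$
The event $\{I_j=1,D_j=1\}$ has probability at least $p_0(1-p_0)^d$, and on it $(\mathbf AG)_j=d_j\ge1$. On this event, averaging the square over $u$ gives at least
$$
t_1^2/16+(|t_2|-|t_1|/4)_+^2\ge c\|t\|^2 .
$$
So the least singular value of $E[\hat{\mathbf Q}]$ is bounded below. The components are independent and have size $O(\log n)$, so each entry of $\hat{\mathbf Q}$ has variance $O(\log n/n)$. Chebyshev's inequality gives Assumption 3.2.

*Step 4: the two-point bound.* Reveal $u$ in addition to the data, which can only increase the Kullback–Leibler divergence. The pair $(\mathbf D,u)$ has the same law under $P_0$ and $P_1$. Given this pair, the components are independent, and the two laws differ only on blocks whose column set is entirely treated. On such a block, the observed outcomes are independent of $\sigma_l$ and of the negative controls.

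Let $K_\pm$ be the law of that block's negative controls given $\sigma_l=\pm1$. Two sign variables with means $y,y'\in[-1/2,1/2]$ have divergence at most $\frac43(y-y')^2$. Hence $\mathrm{KL}(K_+\|K_-)\le11\|\mathbf Fz\|^2$. The laws to be compared are $(1-\eta)\bar K+\eta K_+$ and $\bar K=(K_++K_-)/2$. By convexity, their divergence obeys the same bound. For the observed data, therefore,
$$
\mathrm{KL}(P_1\|P_0)\le11\,J\,p_0^{|S|}\,\|\mathbf Fz\|^2 . \tag{A.7}
$$

For $i\in S_l$, the exposure $G_i$ depends only on treatments outside $S_l$. Thus $E_h[a_i\tau_i]=-h\eta\,p_0^{|S|}z_i\pi(d_i)$. For all other units this expectation is zero. Since $\sum_iE[a_i]\le n$,
$$
|\tau(P_1)-\tau(P_0)|\ge\eta\,|\psi|\,p_0^{|S|}\,J/n . \tag{A.8}
$$
If (A.7) is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point inequality then shows that $\mathcal R(\mathbf A)$ is at least one quarter of the right side of (A.8).

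*Step 5: the three terms.* Let $N$ be the least size in Definition 1 with $11C_1n(p_0/\Lambda)^N\le1/2$, and take $J=\lfloor n/(4|S|)\rfloor$. Since the sizes have bounded gaps, $N=\log n/\log(\Lambda/p_0)+O(1)$. The network is nonsingular, and (A.7)–(A.8) give, for large $n$,
$$
\mathcal R(\mathbf A)\ge c\,n^{-\alpha_0}/\log n\ge c\,n^{-\alpha}.
$$

For the term $\nu/n$, use as a block the path on five vertices, which has nullity one. Let $S$ consist of its first, third and fifth vertices, with $z=(1,-1,1)/12$. Then $\mathbf Fz=0$ and $\psi=(2\pi(1)-\pi(2))/12>0$. Steps 2–4 apply unchanged. With $J=\min\{\nu,\lfloor n/10\rfloor\}$ they give $\mathcal R(\mathbf A)\ge c\nu/n$.

For the term $n^{-1/2}$, take $J=0$. Let the $Y_{i1}(1,\cdot)$ be signs, independent of each other and of everything else, with common mean $0$ under one law and $n^{-1/2}/2$ under the other. The assumptions still hold. The divergence is at most $1/4$, and the two values of $\tau$ differ by $n^{-1/2}/2$. ∎

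*Verification of Remark 1.* Given $\mathbf U$, the variables $\zeta_i,W_i,Z_i$ are independent of each other and of $\mathbf D$, and $Y_{i0}=0$. This gives Assumptions 2.1–2.3 of ZFW. Given $G_i=g$ and $D_i=0$, the binary variables $W_i$ and $Z_i$ have covariance at least $1/(16d)$, which gives their completeness Assumption 2.5. Their Assumption 3.3 follows from the two-sided bound on the odds in Step 3. The other listed assumptions hold because outcomes are bounded and depend on no other unit's treatment, treatments are i.i.d., and $G_i$ is local. For the estimand $n^{-1}\sum_iE[\tau_i\mid a_i=1]$, repeat the proof with $\psi=\sum_{i\in S}z_i$. The appended unknown changes this sum by $-1$, and for the path it equals $1/12$.

## B Lemmas

**Lemma B.1.** *Let $\mathbf L$ be positive definite, let $u\ne0$, and let $\mathbf L_0$ be the compression of $\mathbf L$ to $u^\perp$. For $0<\kappa\le1$,*
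$$
u^\top\mathbf L^{\kappa-1}u\le(u^\top\mathbf L^{-1}u)\big(\operatorname{tr}\mathbf L^\kappa-\operatorname{tr}\mathbf L_0^\kappa\big).
$$

**Proof.** By homogeneity and continuity, assume $\|u\|=1$ and $\kappa<1$. For $t\ge0$, Cramer's rule gives
$$
\phi(t):=u^\top(\mathbf L+t)^{-1}u=\frac{\det(\mathbf L_0+t)}{\det(\mathbf L+t)} .
$$
Taking the logarithmic derivative,
$$
\operatorname{tr}\big[\mathbf L(\mathbf L+t)^{-1}\big]-\operatorname{tr}\big[\mathbf L_0(\mathbf L_0+t)^{-1}\big]
=1+\frac{t\phi'(t)}{\phi(t)}
=\frac{u^\top\mathbf L(\mathbf L+t)^{-2}u}{\phi(t)}\ge\frac{\phi(t)}{\phi(0)} .
$$
The last step is the Cauchy–Schwarz inequality for $\mathbf L^{-1/2}u$ and $\mathbf L^{1/2}(\mathbf L+t)^{-1}u$. Integrate against $\pi^{-1}\sin(\pi\kappa)\,t^{\kappa-1}dt$ on $(0,\infty)$. This turns $(y+t)^{-1}$ into $y^{\kappa-1}$ for every $y>0$, and gives the claim. ∎

**Lemma B.2.** *Let $\mathbf B$ be as in Theorem 1, and let $f(w)=\log\det(\mathbf H+\operatorname{diag}(w))$. For every $\delta>0$ and $S\subseteq\{1,\dots,n\}$,*
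$$
f(\delta\mathbf 1)-f(\delta\mathbf 1_{S^c})\le|S|\log(d+\delta).
$$

**Proof.** Let $y$ be Gaussian with covariance $\mathbf I+\delta\mathbf H^{-1}$. Sylvester's determinant identity gives $f(\delta\mathbf 1_O)=f(0)+\log\det\operatorname{Cov}(y_O)$ for every set $O$. The left side of the claim is therefore $\log\det\Sigma$, where $\Sigma=\operatorname{Cov}(y_S\mid y_{S^c})$.

Choose a set $R$ of $|S|$ rows such that $\mathbf B_{R,S}$ is nonsingular. As in Lück's argument, its determinant is a nonzero integer. Hence
$$
\det\Sigma\le\det\big(\mathbf B_{R,S}\Sigma\mathbf B_{R,S}^\top\big)=\det\operatorname{Cov}\big((\mathbf By)_R\mid y_{S^c}\big)\le\det\operatorname{Cov}\big((\mathbf By)_R\big).
$$
Now $\operatorname{Cov}(\mathbf By)=\mathbf B\mathbf B^\top+\delta\mathbf B\mathbf H^{-1}\mathbf B^\top$, and $\mathbf B\mathbf H^{-1}\mathbf B^\top$ is an orthogonal projection. So the diagonal entries are at most $d+\delta$, and Hadamard's inequality completes the proof. ∎

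The last lemma is a form of the rate-splitting idea for multiple-access channels (Rimoldi and Urbanke, 1996). We prove the version that we need.

**Lemma B.3.** *Let $f$ be continuously differentiable on $[0,\delta]^n$, with $f(\delta\mathbf 1)-f(\delta\mathbf 1_{S^c})\le C|S|$ for every $S$. Then there is a coordinatewise nondecreasing, piecewise linear path $w$ from $0$ to $\delta\mathbf 1$ with $\int\partial_if\,dw_i\le C$ for every $i$.*

**Proof.** For starting times $s\in[0,n]^n$, put $w_i^s(t)=\delta\min\{1,(t-s_i)_+\}$ for $0\le t\le n+1$. The quantities
$$
r_i(s)=\int\partial_if\,dw_i^s=\delta\int_0^1\partial_if\big(w^s(s_i+t)\big)\,dt
$$
are continuous in $s$. By Brouwer's theorem, there is an $s$ such that each $s_i$ is the projection of $s_i+r_i(s)-C$ onto $[0,n]$. At this point, $s_i>0$ implies $r_i\ge C$, and $r_i>C$ implies $s_i=n$.

Suppose that $r_{i_0}>C$ for some $i_0$. Then $s_{i_0}=n$, so at least one of the $n$ open intervals $(j,j+1)$, $0\le j<n$, contains no starting time. Let $S=\{i:s_i\ge j+1\}$, which contains $i_0$. At time $j+1$ the path is at $\delta\mathbf 1_{S^c}$, and afterwards only the coordinates in $S$ move. Thus
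$$
C|S|<\sum_{i\in S}r_i=f(\delta\mathbf 1)-f(\delta\mathbf 1_{S^c})\le C|S|,
$$
a contradiction. ∎
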